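# The Critical Normalization of the High-Order Tuner in Closed-Loop Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum can be added to an adaptive law without loss of stability if the bandwidth of the momentum filter grows with the square of the feature norm. This paper determines how far that exponent can be lowered for the high-order tuner of Gaudio, Gibson, Annaswamy and Bolender, in the noise-free, single-input, state feedback error model. For general features it cannot be lowered. Suppose, however, that the error driving adaptation is a fixed linear combination of the features, which can be arranged by adding one parameter. If the features grow with degree $k>1$ in the tracking error, the critical exponent is then $2-1/k$, and we also find the critical coefficient. Above the threshold every such loop converges with constant regret. Below it some smooth time-invariant feature makes the error diverge, in finite time if the exponent is positive. For features of linear growth, the critical exponent jumps from $0$ to $1$ as an angle measuring their spread passes $45^\circ$. Below that angle, a sufficiently fast fixed averaging filter needs no normalization, whatever the learning rate and initial condition. A linear plant of order six shows that the condition on the filter speed cannot be dropped.

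## 1 Introduction

Machine learning and adaptive control both adjust parameters along a gradient, and both have found reasons to filter the result. In optimization the filter is called momentum, and its purpose is faster convergence [2, 3, 4]. In adaptive control [5] the filtered law is called a high-order tuner, and it supplies a smoother parameter estimate whose derivatives are available to the controller [6, 7]. The control problem has an added difficulty. Its features are produced by the plant, so a lag in the estimate can enlarge the signals from which the estimate is learned.

The established remedy is to speed up the filter when the feature $\phi$ is large. Following [6, 7], Gaudio, Gibson, Annaswamy and Bolender [1] multiply its bandwidth by $1+\mu\|\phi\|^2$. They prove stability and constant regret from every initial condition, and describe this normalization as necessary for the proof. Extensions to nonlinear parameterizations [8] and multiple inputs [9] retain a quadratic normalizing signal, as does the discrete time algorithm of [10]. A fixed bandwidth is enough if a bound on the features is known. In closed loop, however, such a bound depends on the unknown parameter and the initial state.

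In this paper we replace the square by a power $p$ and ask for the least $p$ that preserves boundedness, convergence and constant regret. For general features the answer is $2$, so the exponent in [1] is optimal. The answer is smaller when the tuning error lies in the span of the features, as it does in regulation whenever the features include the state. Under that assumption we obtain three results.

- For the class of features with growth of degree $k>1$, the critical exponent is $2-1/k$, and the critical $\mu$ has a closed form. Both the guarantee and the counterexample hold for every stable reference model.
- For linear growth, the critical exponent is $0$ or $1$ according as an angle associated with the class is below or above $45^\circ$. In the first case the filter may be any fixed averaging filter with small enough mean lag, including a pure delay.
- For any fixed gains, the unnormalized tuner diverges on some linear plant with the state as its feature, even when that angle is zero.

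Sections 2 and 3 introduce the loop and the feature classes. Section 4 states the results, Section 5 compares them with quadratic normalization, and Section 6 applies them to state feedback control. Proofs are in the appendix.

## 2 Warmup: the dynamical error model and quadratic normalization

Let $A\in\mathbb R^{n\times n}$ be Hurwitz, let $b\neq0$, and let $P$ solve $A^TP+PA=-2I$. The error $e=\hat x-x$ between a reference state and the plant state obeys

$$\dot e=Ae+b\,\tilde\theta^T\phi,\qquad \tilde\theta=\theta-\theta^*, \tag{1}$$

where $\theta^*\in\mathbb R^N$ is unknown. The feature $\phi=\phi(t,e)$ is continuous apart from jumps at isolated times. We call $\epsilon=e^TPb$ the *tuning error*. With learning rate $\gamma>0$ and friction $\beta>0$, the tuner is

$$\dot\vartheta=-\gamma\phi\epsilon,\qquad \dot\theta=-\beta(\theta-\vartheta)\mathcal N. \tag{2}$$

We consider the normalizing signals

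$$\mathcal N=1+\mu\|\phi\|^p\quad(p>0,\ \mu>0),\qquad\qquad \mathcal N=1\quad(p=0). \tag{3}$$

**Definition 1.** The loop is *globally convergent* if, for every $\theta^*$ and every initial condition, every solution exists for all $t\ge0$, is bounded, satisfies $e(t)\to0$, and has constant regret: $\int_0^\infty\|e\|^2dt<\infty$.

Write $\tilde\vartheta=\vartheta-\theta^*$ and $d=\theta-\vartheta$. The Lyapunov function of [1] is

$$V=\gamma^{-1}\|\tilde\vartheta\|^2+\gamma^{-1}\|d\|^2+e^TPe.$$

Differentiating and maximizing over $d$ gives

$$\dot V=-2\|e\|^2+4\epsilon\,\phi^Td-\frac{2\beta\mathcal N}{\gamma}\|d\|^2\le-2\|e\|^2+\frac{2\gamma\|\phi\|^2}{\beta\mathcal N}\,\epsilon^2. \tag{4}$$

The choice in [1] is $p=2$ and $\mu=2\gamma\|Pb\|^2/\beta$, which gives $\dot V\le-\|e\|^2$. For $p<2$ the last term can dominate, and $V$ need not decrease.

## 3 Features generated in closed loop

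Set $m=b^TPb$ and split the error into a part along the input direction and a remainder:

$$e=\frac{\epsilon}{m}\,b+z,\qquad z^TPb=0,\qquad e^TPe=\frac{\epsilon^2}{m}+z^TPz.$$

We also write

$$E(t)=\int_0^t\epsilon^2ds,\qquad Z=\frac{\|PAb\|^2}{m^2\lambda_{\min}(P)}.$$

**Definition 2.** Let $k\ge1$, $\kappa\ge0$ and $\ell>0$. A feature belongs to $\mathcal F(k,\kappa,\ell)$ if there are a unit vector $v$ and constants $L,M\ge0$ such that, for all $t$ and $e$,

$$v^T\phi=\kappa\epsilon,\qquad \|\phi\|^{1/k}\le\ell|\epsilon|+L\|z\|+M. \tag{5}$$

The second condition is growth of degree $k$. For $\kappa>0$, the first says that the tuning error is in the span of the features. For $\kappa=0$ it is no restriction, since a zero coordinate can always be appended. When $k=1$ and $0<\kappa\le\ell$, the update direction $\phi\epsilon$ at large errors along $b$ lies asymptotically within the angle $\arccos(\kappa/\ell)$ of $v$.

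The following heuristic, which is not part of the proofs, explains the threshold. A fast filter has $d\approx\gamma\phi\epsilon/(\beta\mathcal N)$, so its lag feeds $\epsilon$ back positively with gain $\gamma\|\phi\|^2/(\beta\mathcal N)$. Meanwhile $v^T\vartheta$ decreases by $\gamma\kappa E$, which builds up negative feedback with gain $\gamma\kappa^2E$. Along an escape $\dot\epsilon=\lambda\epsilon^2$ we have $E\approx\epsilon/\lambda$, so the lag must supply the gain

$$\Big(\frac\lambda m+\frac{\gamma\kappa^2}{\lambda}\Big)\epsilon\ \ge\ 2\kappa\sqrt{\gamma/m}\;\epsilon .$$

This suggests that $\mathcal N$ need only be of order $\|\phi\|^2/|\epsilon|$.

## 4 Stability analysis and lower bounds

Except in Theorem 3, the pair $(A,b)$ is arbitrary. The gains are arbitrary unless restricted.

**Theorem 1 (Superlinear features).** *Let $k>1$, $\kappa>0$, and*

$$p^*=2-\frac1k,\qquad \mu^*=\frac{\ell\sqrt{\gamma\,b^TPb}}{2\beta\kappa}. \tag{6}$$

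*(a) If $p>p^*$, or if $p=p^*$ and $\mu>\mu^*$, the loop (1)–(3) is globally convergent for every $\phi\in\mathcal F(k,\kappa,\ell)$. This part also holds for $k=1$.*

*(b) If $0\le p<p^*$, or if $p=p^*$ and $\mu<\mu^*$, there are a smooth time-invariant $\phi\in\mathcal F(k,\kappa,\ell)$ with $N=3$ and a solution with $\theta(0)=\vartheta(0)$ along which $\|e\|$ and the regret tend to infinity. If $p>0$, this happens in finite time.*

**Proposition 1 (General features).** *If $\kappa=0$, the conclusion of Theorem 1(b) holds for every $k\ge1$ and every $0\le p<2$.*

**Theorem 2 (Features of linear growth).** *Let $k=1$ and $0<\kappa\le\ell$.*

*(a) Suppose that $\ell<\sqrt2\,\kappa$ and that $\phi$ satisfies (5). Put*

$$\beta_0=\frac{648\,\kappa^2L^2Z}{(2\kappa^2-\ell^2)^2}. \tag{7}$$

*The loop is globally convergent if $p>0$, or if $p=0$ and $\beta>\beta_0$. It is also globally convergent if the second equation of (2) is replaced by*

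$$\theta(t)=\int_{[0,\infty)}\vartheta(t-r)\,\nu(dr),\qquad \vartheta(t)=\vartheta(0)\ \text{ for }t<0, \tag{8}$$

*where $\nu$ is any probability measure with finite mean less than $1/\beta_0$.*

*(b) Suppose that $\ell>\sqrt2\,\kappa$ and $0\le p<1$. There are a time-varying $\phi\in\mathcal F(1,\kappa,\ell)$ with $N=2$ and a solution with $e(0)=0$ and $\theta(0)=\vartheta(0)$ for which $e$ is unbounded and the regret is infinite.*

The threshold $\beta_0$ does not involve $\gamma$, $M$, $\theta^*$ or the initial condition. The filters (8) include pure delays and cascades of any number of first order low-pass filters.

**Theorem 3 (A linear plant).** *For every $\beta,\gamma>0$ there is a pair $(A,b)$ with $n=6$ and $Pb=b$ such that the loop with $\phi=e$ and $p=0$ has a solution along which $\|e\|$ grows exponentially.*

The feature in Theorem 3 has $\ell=\kappa$, so the friction condition in Theorem 2(a) cannot be removed.

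The convergence statements are proved in Appendix B and the counterexamples in Appendix C.

## 5 Comparison of approaches

Table 1 lists the least exponent that gives global convergence on each class. The analysis in [1] uses $p=2$ in every row.

| Feature class | Least exponent | Sufficient gains at that exponent | Lower bound |
|---|---|---|---|
| $\kappa=0$, $k\ge1$ | $2$ | $\mu=2\gamma\lVert Pb\rVert^2/\beta$, by [1] | Proposition 1 |
| $\kappa>0$, $k>1$ | $2-1/k$ | $\mu>\mu^*$ | Theorem 1(b), also for $\mu<\mu^*$ |
| $k=1$, $\ell>\sqrt2\kappa>0$ | $1$ | $\mu>\mu^*$ | Theorem 2(b) |
| $k=1$, $\kappa\le\ell<\sqrt2\kappa$, given $L$ | $0$ | $\beta>\beta_0$ | Theorem 3, for the friction |

*Table 1: Critical normalization of the high-order tuner.*

The argument in [1] asks the dissipation of the reference model to absorb the filter lag at every instant. Our arguments allow $V$ to increase and compare its growth with that of the monotone coordinate $v^T\vartheta$. This also changes the dependence on the learning rate: the critical coefficient is proportional to $\sqrt\gamma/\beta$, whereas the coefficient in [1] is proportional to $\gamma/\beta$.

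Quadratic normalization retains the advantage of the explicit regret bound $V(0)$. Our general results give regret bounded independently of the horizon, without a closed form. Corollary 1 recovers an explicit bound for linear regulation.

## 6 State feedback adaptive control

Consider the plant $\dot x=Ax+b(u+\theta^{*T}\phi)+c(t)$ with a bounded command $c$, the reference model $\dot{\hat x}=A\hat x+c(t)$, and the control $u=-\theta^T\phi$. These give (1).

In regulation $\hat x=0$ and $x=-e$. The features in Theorem 1(b) are then plant nonlinearities. Theorem 3 applies to $\phi=x$ after a change of sign of the parameters.

**Corollary 1 (Linear regulation).** *Let $\hat x=0$ and $\phi=x$. For every $(A,b)$, the signal $\mathcal N=1+\mu\|x\|$ with*

$$\mu\ge\frac{2\|Pb\|}{\beta}\sqrt{\frac{\gamma}{\lambda_{\min}(P)}}$$

*gives global convergence and regret at most $\frac94V(0)$. If the angle between $b$ and $Pb$ is less than $45^\circ$, global convergence holds for every $p>0$. It then also holds for $p=0$ once $\beta$ exceeds a constant depending only on $(A,b)$.*

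With a nonzero command, the span condition fails for $\phi=x$, and the failure matters. Take $A=-1$, $b=1$ and a constant reference $x_0$. The linearization at zero error has characteristic polynomial $s(s+1)(s+\beta\mathcal N)+\gamma\beta\mathcal Nx_0^2$. It is unstable when $\gamma x_0^2>1+\beta\mathcal N$, which holds for large $x_0$ if $p<2$. One additional parameter removes this obstruction.

**Corollary 2 (Tracking).** *Suppose that the plant features satisfy $\|\varphi(x)\|^{1/k}\le L\|x\|+M$ with $k\ge1$. Use $\phi=(\kappa\epsilon,\varphi(x))$, where the true coefficient of the new feature is zero.*

*(a) For every $\kappa>0$, the choice $p=2-1/k$ with $\mu$ sufficiently large gives global convergence for all bounded commands.*

*(b) If $k=1$, then for every $\beta>0$ the unnormalized tuner is globally convergent for all $\gamma>0$ and all bounded commands, provided $\kappa$ exceeds a constant depending only on $A$, $b$, $L$ and $\beta$.*

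## 7 Conclusions and related work

Quadratic normalization has the optimal exponent for general features. When the features span the tuning error and grow polynomially, a smaller exponent suffices, and Table 1 gives its exact value. We have not settled the boundary cases $\mu=\mu^*$ and $\ell=\sqrt2\kappa$, or the best constants when $k=1$. The lower bounds are worst-case statements over classes of features. In particular, linear regulation with $\phi=x$, $0<p<1$ and an angle of at least $45^\circ$ remains open.

The tuner and the function $V$ are from [1], building on [6, 7]. Arguing by contradiction with a gain that grows like $\int\epsilon^2$ is classical in high-gain adaptive stabilization [11]. Here that gain must also overcome the lag in all the other adapted parameters, and this competition produces the thresholds.

Instability of momentum under varying data appears in the simulations of [1] and is proved for Nesterov's method in [12]. Critical growth exponents are known in discrete time adaptive control [13], where they restrict the plant nonlinearity. Normalization of the update law has also been used to improve the integrability of the state [14]. We know of no earlier determination of the normalization required by (2) for state-dependent features.

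# Appendix

**Organization of the appendix.** Appendix A collects common facts, Appendix B proves convergence, and Appendix C constructs the divergent solutions. Symbols introduced in a proof are local to it.

## A Preliminaries

Let $[0,T)$ be the maximal interval of a solution. The letter $C$ denotes a constant that is independent of time and may change between occurrences. Unless stated otherwise, it may depend on the solution.

Rotate the parameter coordinates so that $v$ is the first axis. Write $\phi=(\kappa\epsilon,\psi)$, $\tilde\theta=(\tilde\theta_1,\tilde\theta_2)$ and $\tilde\vartheta=(\tilde\vartheta_1,\tilde\vartheta_2)$. Then

$$\dot\epsilon=b^TPAe+m\,\tilde\theta^T\phi,\qquad \tilde\vartheta_1=\tilde\vartheta_1(0)-\gamma\kappa E. \tag{9}$$

In the time $\tau(t)=\beta\int_0^t\mathcal N\,ds$, the filter is $d\theta/d\tau=\vartheta-\theta$. Hence $\theta(t)$ is a weighted average of $\theta(0)$ and the past values of $\vartheta$. The total weight of $\theta(0)$ and any fixed initial time interval tends to zero as $t\to\infty$. The filter (8) has the same two properties.

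**Lemma 1.** *If $\dot e=Ae+bw$ for any input $w$, then*

$$z^TPz+\int_0^t\|z\|^2ds\le z(0)^TPz(0)+\frac{\|PAb\|^2}{m^2}E.$$

*In particular $\|z\|^2\le C+ZE$, with $C=0$ if $z(0)=0$.*

*Proof.* The vector $\dot z-Ae$ is a multiple of $b$, and $z^TPb=0$. Thus

$$\frac d{dt}z^TPz=-2\|z\|^2+\frac{2\epsilon}{m}z^TPAb\le-\|z\|^2+\frac{\|PAb\|^2}{m^2}\epsilon^2.\qquad\square$$

To prove global convergence, it suffices to bound $e$, $\vartheta$ and $\int_0^t\|e\|^2$ on $[0,T)$. Indeed, $\theta$ is then bounded by averaging, and $\phi$ by (5). So $T=\infty$ and $\dot e$ is bounded. A square integrable function with bounded derivative tends to zero, by Barbalat's lemma [5].

## B Stability analysis

### B.1 Proof of Theorem 1(a)

Under either hypothesis there is $\mu'>\mu^*$ with $\|\phi\|^2/\mathcal N\le C+\|\phi\|^{1/k}/\mu'$. Put $\rho=2\mu^*/\mu'<2$ and $\sigma=-\tilde\vartheta_1/\sqrt\gamma$. By (9) and Lemma 1,

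$$\dot\sigma=\sqrt\gamma\,\kappa\epsilon^2\ge0,\qquad V\ge\sigma^2+\frac{\epsilon^2}{m},\qquad \|z\|\le C\sqrt{1+|\sigma|}.$$

Substituting (5) into (4) gives

$$\dot V\le-2\|e\|^2+\Big(\frac{2\rho|\epsilon|}{\sqrt m}+C\sqrt{1+|\sigma|}\Big)\dot\sigma. \tag{10}$$

Suppose that $\sigma\ge1$ from some time on. Since $2\sigma|\epsilon|/\sqrt m\le V$ and $\sigma^2\le V$, we then have

$$\frac{\dot V}{V}\le\Big(\frac\rho\sigma+\frac{C}{\sigma^{3/2}}\Big)\dot\sigma.$$

Integration gives $\sigma^2\le V\le C\sigma^\rho$, which bounds $\sigma$ because $\rho<2$. As $\sigma$ is nondecreasing, it is therefore bounded in every case.

Now (10) implies $\dot V\le-2\|e\|^2+C(1+V)\dot\sigma$, with $\dot\sigma$ integrable. Gronwall's inequality bounds $V$, and one more integration bounds $\int\|e\|^2$. $\square$

### B.2 Proof of Theorem 2(a)

Put $\alpha=\ell^2/(2\kappa^2)\in[\frac12,1)$, so that $\beta_0=162L^2Z/(\kappa(1-\alpha))^2$. Choose $B>\beta_0$ as follows. For $p=0$ take $B=\beta$. For $p>0$ take any such $B$. For (8), take $1/B$ at least the mean of $\nu$.

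After a slight increase, we may assume that $L,M>0$ and still

$$\delta:=\frac{L^2Z}{\kappa^2B}<\frac{(1-\alpha)^2}{162}. \tag{11}$$

Let $\zeta(t)=M+L\max_{[0,t]}\|z\|$. Since $\ell^2-\kappa^2\le\alpha^2\kappa^2$ and $\ell\le3\alpha\kappa$,

$$\|\psi\|^2\le(\ell|\epsilon|+\zeta)^2-\kappa^2\epsilon^2\le(\alpha\kappa|\epsilon|+3\zeta)^2. \tag{12}$$

**Step 1: an energy identity.** Let $g=\phi\epsilon$. Define $K(s,r)=\exp(-|\tau(s)-\tau(r)|)$ for the filter in (2), and $K(s,r)=\nu\big((|s-r|,\infty)\big)$ for (8). In both cases $K$ is symmetric, $0\le K\le1$, and

$$d(t)=K(t,0)d(0)+\gamma\int_0^tK(t,r)g(r)\,dr.$$

Integrating $\frac d{dt}\big(e^TPe+\gamma^{-1}\|\tilde\vartheta\|^2\big)=-2\|e\|^2+2d^Tg$ yields

$$\begin{aligned}
e^TPe+\frac{\|\tilde\vartheta\|^2}{\gamma}+2\int_0^t\|e\|^2ds
={}&C+2\int_0^tK(s,0)\,d(0)^Tg(s)\,ds\\
&+\gamma\iint_{[0,t]^2}K(s,r)\,g(s)^Tg(r)\,dr\,ds.
\end{aligned} \tag{13}$$

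Suppose that a function $\chi$ satisfies $0\le\chi\le\min\{\|\phi\|,\bar\chi\}$ on $[0,t]$. Then, for $s\le t$,

$$\int_0^tK(s,r)\chi(r)^2dr\le D:=C+\frac{2\bar\chi^2}{B},$$

with $C$ independent of $\chi$ and $\bar\chi$. For $p=0$ and for (8), this follows from $\int K\,dr\le2/B$. For $p>0$, change variables to $\tau$ and use

$$\frac{\chi^2}{\beta\mathcal N}\le\frac{\chi^2}{\beta(1+\mu\chi^p)}\le C+\frac{\chi^2}{B}.$$

Cauchy–Schwarz and the symmetry of $K$ now give

$$\int_0^tK(s,r)(\chi|\epsilon|)(r)\,dr\le\sqrt{DE},\qquad \iint K(s,r)(\chi|\epsilon|)(s)(\chi|\epsilon|)(r)\,dr\,ds\le DE. \tag{14}$$

For the second bound, the product of the four factors is at most $\frac12[\epsilon(s)^2\chi(r)^2+\epsilon(r)^2\chi(s)^2]$.

Take $\chi=(\|\psi\|-\alpha\kappa|\epsilon|)_+$. By (12) we may use $\bar\chi=3\zeta(t)$. With $J=\kappa E$, the right side of (13) is at most

$$C\big(1+J+\sqrt{DE}\big)+\gamma J^2+\gamma\big(\alpha J+\sqrt{DE}\big)^2. \tag{15}$$

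If $E$ is bounded, Lemma 1 bounds $\zeta$ and hence (15), and the proof is complete. Assume for contradiction that $E\to\infty$ as $t\to T$. All limits below are taken as $t\to T$.

**Step 2: the parameter enters a cone.** Lemma 1 gives $\zeta^2\le(L^2Z+o(1))E$, so $\sqrt{DE}\le(\sqrt{18\delta}+o(1))J$. Also $\tilde\vartheta_1=-\gamma J+O(1)$. Subtracting $\tilde\vartheta_1^2/\gamma$ from (13) and using (15), we obtain

$$\|\tilde\vartheta_2\|\le\big(\alpha+\sqrt{18\delta}+o(1)\big)\gamma J.$$

By (11), $\alpha+\sqrt{18\delta}<1$. The convex function $h(y)=y_1+\|y_2\|$ therefore satisfies $h(\tilde\vartheta)\to-\infty$. By the averaging properties in Appendix A, $h(\tilde\theta)$ is bounded above, and it tends to $-\infty$ if $T=\infty$.

**Step 3: the cone limits the tuning error.** Put $\bar\epsilon=3\zeta/((1-\alpha)\kappa)$. Whenever $|\epsilon|\ge\bar\epsilon$, we have $\|e\|\le C|\epsilon|$, and (12) gives $\|\psi\|\le\kappa|\epsilon|$. At such times (9) implies

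$$\frac d{dt}\log|\epsilon|\le C+m\kappa\,h(\tilde\theta).$$

By Step 2, the positive part of the right side is integrable on $[0,T)$, whether or not $T$ is finite. Choose $t_1$ so that its integral over $[t_1,T)$ is at most $\log2$. Since $\bar\epsilon$ is nondecreasing,

$$|\epsilon(t)|\le2\max\{|\epsilon(t_1)|,\bar\epsilon(t)\}\qquad(t\ge t_1).$$

Together with (5) and $\alpha\ge\frac12$, this gives

$$\sup_{[0,t]}\|\phi\|\le C+\Big(\frac{6\sqrt2}{1-\alpha}+1\Big)\zeta(t)\le C+\frac{9\zeta(t)}{1-\alpha}.$$

**Step 4: contradiction.** Apply (14) again, now with $\chi=\|\phi\|$ and the bound just obtained. The right side of (13) is at most

$$\Big(\frac{162\,\delta}{(1-\alpha)^2}+o(1)\Big)\gamma J^2.$$

Its left side is at least $\tilde\vartheta_1^2/\gamma=(1+o(1))\gamma J^2$. This contradicts (11). $\square$

### B.3 Proofs of the corollaries

For Corollary 1, condition (5) holds with $k=1$, $v=-Pb/\|Pb\|$, $\kappa=1/\|Pb\|$, $\ell=\|b\|/m$ and $L=1$. Here $\kappa/\ell$ is the cosine of the angle between $b$ and $Pb$, so Theorem 2(a) gives the last two assertions.

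For the first assertion, use $\sigma$ from B.1. Inequality (4) and the bound on $\mu$ give $\dot V\le-2\|e\|^2+\sqrt V\dot\sigma$. The function $W=\sqrt V-\sigma/2$ lies between $\frac12\sqrt V$ and $\frac32\sqrt V$. Away from the equilibrium $V=0$, it satisfies $\dot W\le-\|e\|^2/\sqrt V$. Hence $\frac d{dt}W^2\le-\|e\|^2$. This bounds $V$ and gives regret at most $W(0)^2\le\frac94V(0)$.

For Corollary 2, we have $\|x\|\le\|b\||\epsilon|/m+\|z\|+\sup\|\hat x\|$, so the command affects only the constant $M$ in (5). If $k>1$, that condition holds with any $\ell>L\|b\|/m$. If $k=1$, it holds with $\ell^2=\kappa^2+L^2\|b\|^2/m^2$. Theorem 1(a) gives part (a). For $k=1$, letting $\kappa\to\infty$ gives $\ell/\kappa\to1$ and $\beta_0\to0$, so Theorem 2(a) gives part (b). $\square$

## C Construction of divergent solutions

### C.1 A rotating feature

The next lemma shows that a slowly rotating feature can use almost all of the positive feedback described in Section 3. Primes denote derivatives in $\tau$.

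**Lemma 2.** *For every $c\in(0,1)$ there is $\eta>0$ with the following property. Let $f>0$ and $a$ be smooth on $[0,\infty)$, with $|f'|\le\eta f$ and $|a|\le cf$. Then there are smooth $X,Y,u:[0,\infty)\to\mathbb R^2$ such that*

$$\|u\|=1,\qquad X(0)=Y(0),\qquad X'=-fu,\qquad Y'=X-Y,\qquad Y^Tu=a.$$

*Proof.* Choose $H>5$ and $\tau_0>0$ with $(1-5/H)^2(1-\exp(-\tau_0))^2\ge(1+c)/2$. Then choose

$$0<\eta<\frac{1-c}{2(H+2)(H+4)}.$$

Let $n_1=Y/\|Y\|$, let $n_2$ be its rotation by a right angle, and put $R=\|Y\|/f$. While $R>1$, use the smooth feedback

$$u=u_1n_1-\sqrt{1-u_1^2}\;n_2,\qquad u_1=\frac{a}{fR}.$$

It enforces $Y^Tu=a$, so it remains to keep $R>1$.

Write $X-Y=f(\xi_1n_1+\xi_2n_2)$, $\iota=f'/f$ and $S=n_1^TX/f=R+\xi_1$. The vector $U=(X-Y)/f$ satisfies $U'=-(1+\iota)U-u$ and $U(0)=0$. Hence $\|\xi\|\le2$. Using $n_1'=(\xi_2/R)n_2$, we find

$$\xi_2'=-(1+\iota)\xi_2+\sqrt{1-u_1^2}-\frac{\xi_1\xi_2}{R},\qquad S'=-\iota S+\frac{\xi_2^2-a/f}{R}.$$

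Start with $S(0)=(H+4)\exp(\tau_0)$. As long as $S\ge H+2$, we have $R\ge H$, and therefore

$$S'\ge-S-1,\qquad \xi_2'\ge-\xi_2+1-5/H.$$

The first inequality keeps $S\ge H+3$ up to time $\tau_0$. The second gives $\xi_2^2\ge(1+c)/2$ thereafter. At a first time with $S=H+2$, we would have $R\le H+4$ and

$$S'\ge-\eta(H+2)+\frac{1-c}{2(H+4)}>0,$$

which is impossible. Thus $R\ge H$ throughout. The solution is global because $\|u\|=1$. $\square$

### C.2 Proof of Theorem 1(b) and Proposition 1

We prescribe a divergent error and then find a feature that produces it.

**The error.** The constants $q\in[0,1]$, $\lambda>0$ and a large $\epsilon_0\ge1$ will be chosen below. Let

$$\dot\epsilon=\lambda\epsilon^{1+q},\qquad\epsilon(0)=\epsilon_0.$$

Then $\epsilon$ and $E$ tend to infinity, in finite time if $q>0$, and $E\le\epsilon^{2-q}/((2-q)\lambda)$. Define $e$ by the linear equation

$$\dot e=Ae+bw,\qquad w=\frac{\dot\epsilon-b^TPAe}{m},\qquad e(0)=\frac{\epsilon_0}{m}b.$$

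It satisfies $e^TPb=\epsilon$. Lemma 1 gives $\|e\|\le C\epsilon$. Here and below $C$ is independent of $\epsilon_0$.

**The feature.** We seek

$$\phi=(\kappa\epsilon,\,ru),\qquad r=\sqrt{(\ell\epsilon)^{2k}-\kappa^2\epsilon^2},$$

with $u(t)$ a unit vector in $\mathbb R^2$. Since $k>1$ or $\kappa=0$, the function $r$ is positive for large $\epsilon_0$, and $r\sim(\ell\epsilon)^k$.

The norm $\|\phi\|=(\ell\epsilon)^k$ does not depend on $u$. Neither do $\mathcal N$, $\tau$ or the first coordinate of the tuner. Start that coordinate at $\tilde\theta_1(0)=\tilde\vartheta_1(0)=0$, so that $|\tilde\theta_1|\le\gamma\kappa E$.

Set $X=\tilde\vartheta_2$ and $Y=\tilde\theta_2$. The remaining tuner equations, together with the requirement $\tilde\theta^T\phi=w$, are those of Lemma 2 with

$$f=\frac{\gamma\epsilon r}{\beta\mathcal N},\qquad a=\frac{w-\kappa\epsilon\tilde\theta_1}{r}.$$

For large $\epsilon_0$ we have $|d\log f/d\log\epsilon|\le C_1$, where $C_1$ depends only on $k$ and $p$. Consequently,

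$$\frac{|f'|}{f}\le\frac{C_1\lambda\epsilon^q}{\beta\mathcal N},\qquad
\frac{|a|}{f}\le\frac{\beta\mathcal N}{\gamma r^2}\Big(\frac\lambda m\epsilon^q+\frac{\gamma\kappa^2}{(2-q)\lambda}\epsilon^{2-q}+C\Big). \tag{16}$$

**The constants.** Put $j=k(2-p)$, so that $r^2/\mathcal N$ is of order $\epsilon^j$. There are four cases.

1. Let $\kappa>0$ and $0<p<p^*$. Then $j>1$ and $2-j=kp-2(k-1)<kp$. Take $\lambda=1$ and $\max\{0,2-j\}<q<\min\{1,kp\}$. Both bounds in (16) tend to zero as $\epsilon\to\infty$.
2. Let $\kappa>0$, $p=p^*$ and $\mu<\mu^*$. Take $q=1<kp$ and $\lambda=\kappa\sqrt{\gamma m}$. The first bound tends to zero. The second tends to $2\beta\mu\kappa/(\ell\sqrt{\gamma m})=\mu/\mu^*<1$.
3. Let $\kappa=0$ and $0<p<2$. Take $\lambda=1$ and $0<q<\min\{1,kp,j\}$. Both bounds tend to zero.
4. Let $p=0$. Take $q=0$, and choose $\lambda$ so small that the first bound is below the value of $\eta$ for $c=\frac12$. The second tends to zero, because $j=2k>2$ or $\kappa=0$.

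In every case $q\le kp$, so $\tau$ ranges over $[0,\infty)$. For large $\epsilon_0$, Lemma 2 applies and provides the solution.

**Time invariance.** Since $\dot\epsilon>0$, the vector $ru$ is a smooth function $\Psi(\epsilon)$ on $[\epsilon_0,\infty)$. Extend it smoothly to $\mathbb R$, with $\Psi=0$ on $(-\infty,0]$. Define $\phi(e)=(\kappa\epsilon,\Psi(\epsilon))$, where $\epsilon=e^TPb$.

For $\epsilon\ge\epsilon_0$ we have $\|\phi\|^{1/k}=\ell\epsilon$. For $\epsilon<\epsilon_0$ we have $\|\phi\|\le\kappa|\epsilon|+\max_{[0,\epsilon_0]}\|\Psi\|$. As $k>1$ or $\kappa=0$, condition (5) holds with $L=0$ and some $M$. $\square$

### C.3 Proof of Theorem 2(b)

For $p<1$, the tuner overcorrects a large parameter error by an arbitrarily large factor.

**Lemma 3.** *Let $0\le p<1$ and $\phi=\ell\epsilon u$, where $u$ is a fixed unit vector. Along every solution $e\to0$, and both $\tilde\theta$ and $\tilde\vartheta$ tend to $\tilde\vartheta(0)-\Delta u$, where $\Delta=\gamma\ell E(\infty)$. For every $\Lambda\ge1$ there is $R_0$ such that the conditions*

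$$R\ge R_0,\qquad u^T\tilde\theta(0),\ u^T\tilde\vartheta(0)\in(R,2R),\qquad z(0)^TPz(0)<\epsilon(0)^2<1 \tag{17}$$

*imply $\Delta\ge\Lambda R$. They also imply that, at some time $t_1$, $\gamma\ell E=R/2$ and $\epsilon^2\ge mR^2/(8\gamma)$.*

*Proof.* The limits follow from Theorem 2(a), applied with $\kappa=\ell$ and $L=0$, and from the averaging property.

Put $Y=u^T\tilde\theta$ and $X=u^T\tilde\vartheta=X(0)-\gamma\ell E$. In this proof, constants are independent of $R$ and of the solution. Equation (9), the bound $2|\epsilon\,b^TPAe|\le\|z\|^2+C\epsilon^2$ and Lemma 1 give

$$\Big|\epsilon^2-\epsilon(0)^2-2m\ell\int_0^tY\epsilon^2ds\Big|\le z(0)^TPz(0)+CE. \tag{18}$$

For large $R$, as long as $Y$ has stayed at least $R/4$, this implies

$$\dot E=\epsilon^2\ge\epsilon(0)^2-z(0)^TPz(0)+\frac{m\ell R}{4}E. \tag{19}$$

While $\gamma\ell E\le R/2$, we have $X\ge R/2$ and hence $Y\ge R/2$. The constant term in (19) is positive, so $\gamma\ell E$ reaches $R/2$ at a finite time $t_1$. At that time, (19) gives the stated bound on $\epsilon^2$.

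Suppose that $\Delta<\Lambda R$. Then $|X|,|Y|\le(\Lambda+2)R$, and (18) gives $|\epsilon|\le CR$, where $C$ may now depend on $\Lambda$. Hence $\mathcal N\le CR^p$ and $|\dot Y|\le CR^{1+p}$. It follows that $Y\ge R/4$ until time $t_1+R^{-p}/C$. By (19),

$$\Delta\ge\frac R2\exp\big(R^{1-p}/C\big).$$

This exceeds $\Lambda R$ for large $R$, a contradiction. $\square$

We now alternate between two features whose directions form an obtuse angle. Let

$$u_\pm=\frac1\ell\big(\kappa,\ \pm\sqrt{\ell^2-\kappa^2}\big),\qquad c=-u_+^Tu_-=1-\frac{2\kappa^2}{\ell^2}>0.$$

The open cone

$$\mathcal C_\pm=\{y\in\mathbb R^2:\ u_\pm^Ty>c\|y\|/2,\ y_2\ne0\}$$

contains $-u_\mp$. We can therefore fix $\Lambda$ so large that the following holds for every $y\neq0$. If $\|y^0\|\le2\|y\|$ and $\Delta\ge\Lambda c\|y\|/3$, then $y^0-\Delta u_\pm$ lies in $\mathcal C_\mp$ and has norm at least $2\|y\|$.

Let $y\in\mathcal C_\pm$ satisfy $c\|y\|/3\ge R_0$, and put $R=\frac23u_\pm^Ty\ge c\|y\|/3$. One stage of the construction has two parts.

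First apply the feature $(\kappa\epsilon,1)$. From the state $(e,\tilde\theta,\tilde\vartheta)=(0,y,y)$, it produces $e(t)=by_2t+o(t)$. Thus $\epsilon=my_2t+o(t)$ and $z=o(t)$. After a sufficiently short time, the state satisfies (17) with $u=u_\pm$, and $\|\tilde\vartheta\|<2\|y\|$. These conditions on the state are open, and the vector field is smooth because the feature does not vanish. The same pulse therefore works from a neighborhood $\mathcal U_y$ of $(0,y,y)$.

Next apply the feature $\ell\epsilon u_\pm$. By Lemma 3 and the choice of $\Lambda$, the state tends to $(0,y',y')$ with $y'\in\mathcal C_\mp$ and $\|y'\|\ge2\|y\|$. Keep this feature for at least one unit of time, beyond the time $t_1$ of Lemma 3, and until the state lies in $\mathcal U_{y'}$. Then begin the next stage with $y'$.

The resulting feature has isolated switching times and satisfies (5) with $L=0$ and $M=1$. The values of $R$ tend to infinity. Each stage reaches $\epsilon^2\ge mR^2/(8\gamma)$ and adds at least $R/(2\gamma\ell)$ to $E$. Hence $e$ is unbounded and the regret is infinite. $\square$

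### C.4 Proof of Theorem 3

We construct a growing error along which the change in the parameter stays orthogonal to the feature. Adaptation then has no effect on the plant.

**Step 1: reduction to linear equations.** For a frequency $\omega$ to be chosen, put

$$F_j=\frac{\beta}{(2+ij\omega)(2+\beta+ij\omega)}.$$

Let $\mathcal M$ be the five-dimensional real space of functions $\exp(t)\sum_{|j|\le2}c_j\exp(ij\omega t)$ with $c_{-j}=\overline{c_j}$. Let $\epsilon\in\mathcal M$ have coefficients $\epsilon_0=1$ and $\epsilon_{\pm1}=\epsilon_{\pm2}=\delta$, where $\delta>0$ is small. Set $\epsilon_j=0$ for $|j|>2$. We seek a real vector

$$e(t)=\exp(t)\sum_{|j|\le2}v_j\exp(ij\omega t)$$

whose first coordinate is $\epsilon$.

For $\phi=e$ and $p=0$, the tuner is $\ddot\theta+\beta\dot\theta=-\gamma\beta e\epsilon$, with $\vartheta=\theta+\dot\theta/\beta$. For any constant $\theta^0$, it has the solution

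$$\tilde\theta(t)=\theta^0-\gamma\sum_{j,h}F_{j+h}\,\epsilon_hv_j\exp\big((2+i(j+h)\omega)t\big).$$

Write $H_{jl}=v_j^Tv_l$ and $T_{rq}=\sum_{j+l=q}F_{r-l}H_{jl}$. Then $(\tilde\theta-\theta^0)^Te$ vanishes identically if

$$\sum_q\epsilon_{r-q}T_{rq}=0\qquad\text{for all }r. \tag{20}$$

**Step 2: solving for $H$.** Consider the real vector space of symmetric arrays $(H_{jl})_{|j|,|l|\le2}$ with $H_{-j,-l}=\overline{H_{jl}}$ and with $H_{jl}=0$ for $|j+l|>2$. On this space, only $r=0,\dots,4$ need be imposed in (20). The equation for $r=0$ is real, and those for $r=3,4$ have a factor $\delta$.

Removing that factor gives a real-linear map $\mathcal L_\delta$ into $\mathbb R\times\mathbb C^4$. It is continuous in $\delta$, and

$$\mathcal L_0H=(T_{00},\ T_{11},\ T_{22},\ T_{31}+T_{32},\ T_{42}),$$

where

$$\begin{aligned}
T_{r2}&=F_{r-1}H_{11}+(F_{r-2}+F_r)H_{02},\\
T_{r1}&=(F_{r-1}+F_r)H_{01}+(F_{r-2}+F_{r+1})H_{-1,2},\\
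T_{00}&=F_0H_{00}+2(\operatorname{Re}F_1)H_{1,-1}+2(\operatorname{Re}F_2)H_{2,-2}.
\end{aligned}$$

The $2\times2$ systems for $(T_{22},T_{42})$ and $(T_{11},T_{31})$ have the respective determinants

$$F_1(F_2+F_4)-F_3(F_0+F_2),\qquad (F_0+F_1)(F_1+F_4)-(F_{-1}+F_2)(F_2+F_3).$$

Now $F_0>0$ is fixed, while $\omega^2F_j\to-\beta/j^2$ as $\omega\to\infty$ for $j\ne0$. Multiplied by $\omega^2$, the determinants tend to $\beta F_0/9$ and $-17\beta F_0/16$. Fix $\omega$ so large that both are nonzero and $\operatorname{Re}F_1,\operatorname{Re}F_2<0$.

The map $\mathcal L_0$ is then onto: solve successively for the entries with $j+l=2$, $1$ and $0$. Its kernel contains an array $H^0$ whose entries $H^0_{j,-j}$ are all positive and whose other entries vanish. Near a surjective map, the orthogonal projection onto the kernel is continuous. Hence, for small $\delta>0$, there is a solution $H$ of (20) as close to $H^0$ as we wish.

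**Step 3: recovering the error.** The function

$$G(t,t')=\exp(t+t')\sum_{j,l}H_{jl}\exp\big(i\omega(jt+lt')\big)$$

is a real symmetric element of $\mathcal M\otimes\mathcal M$. For $H=H^0$, its matrix in the real trigonometric basis is positive diagonal. It is therefore positive definite for small $\delta$.

Since (20) is homogeneous, we may scale $H$ so that $G(t,t')-\epsilon(t)\epsilon(t')$ is also positive definite. Factor this difference as $\psi(t)^T\psi(t')$, where the five components of $\psi$ form a basis of $\mathcal M$. Then $e=(\epsilon,\psi)$ satisfies $e(t)^Te(t')=G(t,t')$, so $v_j^Tv_l=H_{jl}$ as required.

**Step 4: realizing the plant.** There are a real matrix $\Omega$ and a real vector $c$ with $\dot\psi=\Omega\psi$ and $\epsilon=c^T\psi$. The pair $(c^T,\Omega)$ is observable, because $\epsilon$ contains all five distinct modes. Choose $a$ so that $A_0=\Omega-ac^T$ is Hurwitz, and let $A_0^TP_0+P_0A_0=-2I$. Set

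$$A=\begin{bmatrix}-1&-a^TP_0\\ a&A_0\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\qquad P=\begin{bmatrix}1&0\\0&P_0\end{bmatrix}.$$

Then $A^TP+PA=-2I$, so $A$ is Hurwitz. Also $Pb=b$ and $e^TPb=\epsilon$.

The last five rows of (1) hold by construction. Since $\tilde\theta^Te=(\theta^0)^Te$, the first row holds if

$$(\theta^0)^Te=\dot\epsilon+\epsilon+a^TP_0\psi.$$

The right side belongs to $\mathcal M$, which the components of $e$ span, so such a $\theta^0$ exists. We have obtained an exact solution of (1)–(2). For $\delta<\frac14$ it grows exponentially, since $\|e(t)\|\ge\epsilon(t)\ge(1-4\delta)\exp(t)$. $\square$
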